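# On Irreversible Loss of Global Stability in Integral Generalized Policy Iteration with Non-Quadratic Value Functions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Integral generalized policy iteration (I-GPI) evaluates each policy over a finite horizon before improving it. We show that, for non-quadratic value functions, one exact step can destroy global stability so that no choice of later horizons restores it. The cause is a conserved Brouwer degree. Consider any controllable linear quadratic problem with positive definite weights and more than twice as many states as inputs. For each first horizon and each $\alpha\in(0,1)$, we construct a smooth nonnegative initial function that is arbitrarily $C^{1,\alpha}$-close to a nearly optimal quadratic form. Its greedy policy is linear and stabilizing, yet every later closed loop has a nonzero equilibrium in a prescribed ball about the origin. The values are unbounded on that ball whenever the horizons have infinite sum. We also give a horizon-independent stability criterion for a class of control-affine systems and prove that its constant cannot be increased. Finally, we exhibit a scalar problem with analytic, non-quadratic cost on which I-GPI, started from zero with a stabilizing policy, fails for every sequence of finite horizons.**

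## I. Introduction

Policy iteration (PI) alternates between computing the cost of a policy and replacing that policy by a greedy one. Generalized policy iteration (GPI) stops the first step after finitely many backups. In a finite discounted Markov decision process this truncation does not affect the limit, which is the optimal value from any initial function [1], [2].

For continuous-time nonlinear systems, Vrabie and Lewis [3] proposed a GPI whose evaluation step consists of $k$ backups over intervals of length $T$. Following [4], we call it *integral GPI* (I-GPI) and call $\gamma=kT$ its *update horizon*. The case $k=1$ is integral value iteration (I-VI), and the limit $\gamma\to\infty$ is integral PI (I-PI). A basic property of PI is that, under the usual regularity conditions, a stabilizing policy is followed by stabilizing policies [5], [6].

For linear quadratic regulation (LQR) with quadratic value functions, Lee, Chun, Park, and Choi [4] derived a recursion for the Riccati residual of I-GPI and gave local stability and convergence criteria. They asked for less conservative or global conditions, and for an extension to nonlinear systems. Matrix inequalities for stability and two modes of monotone convergence were later obtained in [7], again for quadratic functions. Bian and Jiang [8], [9] proved convergence of other continuous-time value iterations, which are based on the Riccati and Hamilton–Jacobi–Bellman (HJB) evolution equations. On the negative side, divergence can result from function approximation [10] or, in discrete-time LQR, from unsuitable actor and critic stepsizes [11]. These results do not settle whether *exact* I-GPI, started with a stabilizing policy, must at least return to stabilizing policies.

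This paper shows that it need not. First, the function-space form of the residual recursion in [4] is shown to conserve a topological degree, which makes certain spurious equilibria permanent (Theorem 1). Second, such equilibria are created in one step on the LQR problem itself, under a rank condition, by a non-quadratic perturbation that leaves the initial policy unchanged (Theorem 2). Third, a global stability criterion valid for all horizons is proved (Theorem 3). Finally, examples show that its constant is optimal and that the failure also occurs from the customary initial function $V_0=0$.

*Notations:* A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|u\|_R^2:=u'Ru$. Matrix inequalities are in the sense of definiteness. Smooth means $C^\infty$, and $\mathcal V$ is the set of smooth $V:\mathbb R^n\to[0,\infty)$ with $V(0)=0$. For $0<\alpha\le1$,
$$\|h\|_{C^{1,\alpha}}:=\sup|h|+\sup\|\nabla h\|+\sup_{x\ne y}\frac{\|\nabla h(x)-\nabla h(y)\|}{\|x-y\|^\alpha}.$$

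## II. Related Topics on Optimal Control and Degree

### A. Greedy Policy & HJB Residual

Consider the system and running cost
$$\dot x=f(x)+g(x)u,\qquad r(x,u)=q(x)+\|u\|_R^2, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $R>0$. Throughout, $f,g,q$ are smooth, $f(0)=0$, $q(0)=0$, and there are $L,\sigma>0$ such that
$$x'f(x)\le L\|x\|^2,\qquad \|g(x)\|\le L,\qquad q(x)\ge\sigma\|x\|^2. \tag{2}$$
Hence there is a constant $C$ such that, along every trajectory,
$$\tfrac{d}{dt}\|x\|^2\le C\,r(x,u). \tag{3}$$
A policy is *admissible* if it makes the origin globally asymptotically stable and has finite cost $\int_0^\infty r\,dt$ from every state.

For a smooth function $V$, define the greedy policy, its closed loop, and the HJB residual by
$$u_V:=-\tfrac12R^{-1}g'\nabla V,\qquad F_V:=f+gu_V,\qquad H[V]:=q+\nabla V'f-\|u_V\|_R^2.$$
Completing the square gives, for every $u$,
$$\nabla V'(f+gu)+r(x,u)=H[V]+\|u-u_V\|_R^2. \tag{4}$$
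In particular, along $\dot x=F_V(x)$,
$$\dot V=H[V]-r(x,u_V). \tag{5}$$
Thus the residual restricts the location of equilibria:
$$F_V(z)=0\quad\Longrightarrow\quad H[V](z)\ge q(z). \tag{6}$$
If $V\in\mathcal V$, then $\nabla V(0)=0$ and $F_V(0)=0$.

### B. Brouwer Degree

Let $N\subset\mathbb R^n$ be bounded and open, and let $F:\overline N\to\mathbb R^n$ be continuous and nonzero on $\partial N$. We use the following properties of the degree $\deg(F,N)$ at the value $0$ [12].

- **(D1)** If $\deg(F,N)\ne0$, then $F$ has a zero in $N$.
- **(D2)** If $F(x)=X(x-z)$ with $X$ nonsingular and $z\in N$, then $\deg(F,N)=\operatorname{sgn}\det X$.
- **(D3)** Let $U$ be bounded and relatively open in $[a,b]\times\mathbb R^n$, with sections $U_t$. If $(t,x)\mapsto F^t(x)$ is continuous on $\overline U$ and has no zero in $\overline U\setminus U$, then $\deg(F^t,U_t)$ is independent of $t$.

Degree is a classical source of obstructions to the existence of stabilizing feedback [13]. Here such feedback exists, and the obstruction concerns the algorithm.

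## III. Generalized Policy Iteration

### A. Integral GPI with DP Operator

Suppose that $F_V$ is forward complete, with flow $\phi_\tau$. Define the dynamic programming (DP) operator
$$\mathscr T_\gamma V(x):=\int_0^\gamma r\big(\phi_\tau x,u_V(\phi_\tau x)\big)\,d\tau+V(\phi_\gamma x). \tag{7}$$
As observed for LQR in [4], $k$ backups of length $T$ under one policy equal one backup of length $kT$. We therefore write I-GPI as follows, allowing a different horizon $\gamma_i\in(0,\infty)$ at each step.

---

**Algorithm 1: Integral GPI.** Choose $V_0\in\mathcal V$ and put $u_0=u_{V_0}$. For $i=0,1,\dots$, perform

**Policy Evaluation:** $V_{i+1}=\mathscr T_{\gamma_i}V_i$

**Policy Improvement:** $u_{i+1}=u_{V_{i+1}}$

---

Write $F_i:=F_{V_i}$, let $\phi^i_\tau$ be its flow, and put $t_i:=\sum_{l<i}\gamma_l$. The run is *well posed* if every $F_i$ is forward complete. In that case every $V_i$ belongs to $\mathcal V$.

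The next lemma extends (31) and (32) of [4] to arbitrary smooth functions. Propagating the residual in this way is also a standard device in the analysis of modified PI [2].

**Lemma 1:** Let $V$ be smooth with $F_V$ forward complete, and let $W=\mathscr T_\gamma V$. Then
$$W=V+\int_0^\gamma H[V]\circ\phi_\tau\,d\tau, \tag{8}$$
$$H[W]=H[V]\circ\phi_\gamma-\|u_W-u_V\|_R^2. \tag{9}$$

*Proof:* Integrating (5) gives (8). Differentiating (8) along $F_V$ and using (5) gives
$$\nabla W'F_V+r(x,u_V)=H[V]\circ\phi_\gamma. \tag{10}$$
Now apply (4) to $W$ with $u=u_V$. ■

**Lemma 2:** If $V_0\in\mathcal V$ and $H[V_0]\le c(1+V_0)$ for some $c\ge0$, then the run is well posed for all horizons.

*Proof:* Suppose $V_i\in\mathcal V$ satisfies this inequality. Along $F_i$ we have $\dot V_i\le c(1+V_i)-r$. By Gronwall's inequality and $V_i\ge0$, both $V_i$ and $\int r\,dt$ are bounded on bounded time intervals. Thus (3) excludes finite escape. By (9) and (7),
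$$H[V_{i+1}]\le c(1+V_i\circ\phi^i_{\gamma_i})\le c(1+V_{i+1}),$$
which completes the induction. ■

### B. Conservation of the Degree

Fix an index $j$. For $i\ge j$, the *composite trajectory* from $x$ applies $u_{i-1}$ for time $\gamma_{i-1}$, then $u_{i-2}$ for time $\gamma_{i-2}$, and so on down to $u_j$. It has duration $t_i-t_j$ and ends at $\Psi_i(x)$, where
$$\Psi_j:=\mathrm{id},\qquad \Psi_{i+1}:=\Psi_i\circ\phi^i_{\gamma_i}.$$
Iterating (7), we obtain, along this trajectory,
$$V_i(x)=\int_0^{t_i-t_j}r\,d\tau+V_j(\Psi_i(x)). \tag{11}$$

**Theorem 1:** Consider a well-posed run. Suppose that, for some $j$, a bounded open set $N$ satisfies
$$0\notin\overline N,\qquad H[V_j]\le0\ \text{on }\partial N,\qquad \deg(F_j,N)\ne0.$$
Put $M:=\max_{\overline N}H[V_j]$. Then, for every $i\ge j$, there is $z_i\ne0$ such that
$$F_i(z_i)=0,\qquad q(z_i)\le M,\qquad \Psi_i(z_i)\in N.$$
In particular, none of $u_j,u_{j+1},\dots$ is admissible.

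*Proof:* The degree in the hypothesis is defined because of (6). We join consecutive iterates by letting the horizon grow from zero. For $l\ge j$ and $t=t_l+s$ with $0\le s\le\gamma_l$, put
$$V^t:=\mathscr T_sV_l,\qquad F^t:=F_{V^t},\qquad \Psi^t:=\Psi_l\circ\phi^l_s.$$
These definitions agree at the junctions, and $F^t(x)$ and $\Psi^t(x)$ are jointly continuous. Moreover $\Psi^t(0)=0$, and repeated use of (9) gives
$$H[V^t]\le H[V_j]\circ\Psi^t. \tag{12}$$

Let $D$ be an open ball containing the compact sets $\overline N$ and $\{q\le M\}$, and define
$$U:=\{(t,x)\in[t_j,t_i]\times D:\ \Psi^t(x)\in N\}.$$
This set is bounded and relatively open, and $U_{t_j}=N$.

Suppose $(t,z)\in\overline U$ and $F^t(z)=0$. Then $\Psi^t(z)\in\overline N$, so $z\ne0$. By (6) and (12),
$$0<q(z)\le H[V^t](z)\le H[V_j](\Psi^t(z))\le M.$$
Hence $z\in D$ and $\Psi^t(z)\notin\partial N$, which means $(t,z)\in U$. Property (D3) now gives
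$$\deg(F_i,U_{t_i})=\deg(F_j,N)\ne0.$$
By (D1), $F_i$ has a zero in $U_{t_i}$. We have just shown that every such zero has the stated properties. ■

**Remark 1:** The hypothesis cannot hold when $F_j$ is linear, since a nonzero equilibrium in $N$ would generate a line of equilibria meeting $\partial N$. The obstruction therefore never appears in the matrix iterations of [4], [7].

### C. Irreversible Loss of Stability in LQR

Let $f(x)=Ax$, $g(x)=B$, and $q(x)=x'Sx$, with $(A,B)$ stabilizable and $S>0$. Put
$$G:=BR^{-1}B',\qquad Ric(P):=A'P+PA-PGP+S,$$
so that $H[x'Px]=x'Ric(P)x$. Let $P^*>0$ be the stabilizing solution of $Ric(P)=0$.

Take $P_0>0$ with $Ric(P_0)<0$. Let $x'P_ix$ be the iterates starting from $x'P_0x$, and put $A_i:=A-GP_i$. For all horizons,
$$Ric(P_i)<0,\qquad A_i'P_i+P_iA_i<0,\qquad P^*\le P_{i+1}\le P_i. \tag{13}$$
Indeed, (7) preserves $P_i>0$ and (9) preserves $Ric(P_i)<0$. Then (5) gives the Lyapunov inequality, and (8) gives $P_{i+1}\le P_i$. Integrating (5) shows that $x'P_ix$ dominates the cost of a stabilizing policy, so $P_i\ge P^*$. This is the monotone, PI-like regime of [7].

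We will perturb such a start under the following condition:
$$p'B=0,\quad p'AB=0,\quad p'e^{A_0\gamma_0}B\ne0\qquad\text{for some }p\in\mathbb R^n. \tag{14}$$

**Lemma 3:** Suppose that
$$\operatorname{rank}[B\ \ AB]<\operatorname{rank}[B\ \ AB\ \ A^2B]. \tag{15}$$
For each symmetric $P_0$, (14) holds for all $\gamma_0$ outside a discrete set. For each $\gamma_0>0$, it holds for an open dense set of symmetric $P_0$.

*Proof:* Choose $p$ with $p'B=p'AB=0$ and $p'A^2B\ne0$. The analytic function
$$p'e^{A_0\gamma}B=\tfrac12\gamma^2p'A^2B+O(\gamma^3)$$
is not identically zero, which proves the first claim.

For the second, analyticity in $P$ reduces the claim to finding one symmetric $P$ with $p'e^{(A-GP)\gamma_0}B\ne0$. The eigenvectors of $G$ with positive eigenvalues span $\operatorname{Im}B$. Hence there is a unit vector $v$ with $Gv=\mu v$, $\mu>0$, and $p'A^2v\ne0$. Take $P=-\nu vv'/\mu$, so that $A-GP=A+\nu vv'$. With
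$$\psi(s):=p'(sI-A)^{-1}v,\qquad \omega(s):=\frac1{v'(sI-A)^{-1}v},$$
we have
$$p'(sI-A-\nu vv')^{-1}v=\frac{\psi(s)\omega(s)}{\omega(s)-\nu}.$$
As $s\to\infty$, we have $\omega=s+O(1)$, $d\omega/ds\to1$, and $\psi\omega\sim p'A^2v/s^2$.

Fix a large circle on and outside which $\psi,\omega$ are analytic and $\omega$ is injective. For large $\nu$, the displayed function has one pole outside the circle, at $s_\nu=\nu+O(1)$. In Cauchy's formula for $p'e^{(A+\nu vv')\gamma_0}v$, the circle contributes $O(1/\nu)$. The pole contributes $(1+o(1))\,p'A^2v\,\nu^{-2}e^{s_\nu\gamma_0}$, whose modulus tends to infinity. The sum is therefore nonzero for large $\nu$. ■

**Theorem 2:** For the LQR problem above, let $P_0>0$ and $\gamma_0>0$ satisfy $Ric(P_0)<0$ and (14). Given $\varepsilon>0$ and $\alpha\in(0,1)$, there are $c>0$ and $h\in\mathcal V$, vanishing near the origin, such that
$$V_0:=x'P_0x+h,\qquad \|h\|_{C^{1,\alpha}}<\varepsilon,\qquad \sup H[V_0]<\varepsilon,$$
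and the following hold for every choice of $\gamma_1,\gamma_2,\dots$:

1. (**admissible start**) the run is well posed, and $u_0=-R^{-1}B'P_0x$ is admissible;
2. (**permanent loss of stability**) for every $i\ge1$, $F_i$ has a zero $z_i$ with $0<\|z_i\|<\varepsilon$;
3. (**divergence**) these zeros satisfy $V_i(z_i)\ge c\,(t_i-t_1)$.

*Proof:* Put $E:=e^{A_0\gamma_0}$ and $p_1:=E'p$. By (14), $B'p_1\ne0$.

*Step 1: a linear perturbation.* Let $W_0(x):=x'P_0x+2p'x$. Since $B'p=0$, its closed loop is $A_0x$. Therefore
$$W_1:=\mathscr T_{\gamma_0}W_0=x'P_1x+2p_1'x,\qquad F_{W_1}(x)=A_1x-Gp_1.$$
By (9), with $y=Ex$,
$$H[W_1](x)=y'Ric(P_0)y+2p'Ay-\big\|R^{-1}B'\big((P_1-P_0)x+p_1\big)\big\|_R^2. \tag{16}$$
The set $Z:=\{H[W_1]\ge0\}$ is compact because $Ric(P_0)<0$.

We claim that $Z$ does not meet the subspace $E^{-1}\operatorname{Im}B$. If $y\in\operatorname{Im}B$, then $p'Ay=0$, so (16) is negative for $y\ne0$. At $y=0$ it equals $-p_1'Gp_1$, which is also negative. This proves the claim.

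Choose a bounded open set $N\supset Z$ whose closure misses this subspace. Then $0\notin\overline N$ and $H[W_1]<0$ on $\partial N$. The matrix $A_1$ is Hurwitz by (13), and the unique zero of $F_{W_1}$ lies in $Z$ by (6). Thus (D2) gives
$$\deg(F_{W_1},N)=(-1)^n.$$

*Step 2: a cutoff that preserves the policy.* The function $W_0$ is not in $\mathcal V$, so we modify it. Let $\Pi$ be the orthogonal projection with kernel $\operatorname{Im}B$. The compact set $\Pi E\overline N$ does not contain $0$. Choose a smooth, compactly supported $\chi:\operatorname{Im}\Pi\to[0,1]$ that vanishes near $0$ and equals one near $\Pi E\overline N$. Choose $\beta$ such that $\beta+2p'\xi\ge0$ on the support of $\chi$, and set
$$h(x):=\chi(\Pi x)\,(\beta+2p'x).$$
Since $p'x=p'\Pi x$, the function $h$ depends only on $\Pi x$. It is nonnegative, vanishes near the origin, and is bounded together with each of its derivatives. Also $B'\nabla h=0$. Consequently,
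$$F_0(x)=A_0x,\qquad H[V_0](x)=x'Ric(P_0)x+\nabla h(x)'Ax.$$
The last function is bounded above, so Lemma 2 and (13) prove part 1.

Furthermore, $V_1(x)=x'P_1x+h(Ex)$ equals $W_1+\beta$ near $\overline N$. Theorem 1 therefore applies with $j=1$. It provides nonzero equilibria $z_i$ with $\|z_i\|^2\le M/\sigma$ and $\Psi_i(z_i)\in N$, where $M$ is independent of the later horizons.

*Step 3: growth of the values.* Put
$$\Omega_i:=\{x:\ x'P_ix<\rho\det P_i\},$$
with $\rho>0$ so small that $\chi(\Pi x)=0$ on $\Omega_0$. Since $E\Omega_0\subset\Omega_0$, whereas $\chi(\Pi Ex)=1$ on $N$, we have $N\cap\Omega_0=\varnothing$.

The eigenvalues of $P_i^{-1}P_{i+1}$ lie in $(0,1]$, so the smallest is at least their product. Thus $P_{i+1}\ge(\det P_{i+1}/\det P_i)P_i$. Together with (13), this gives
$$\Omega_i\supset\Omega_{i+1}\supset\Omega_*:=\{x:\ x'P_0x<\rho\det P^*\}.$$
By induction, $V_i=x'P_ix$ on $\Omega_i$. Indeed, this identity gives $F_i=A_ix$ there, so $\Omega_i$ is forward invariant under $F_i$. Then (7) gives $V_{i+1}=x'P_{i+1}x$ on $\Omega_i\supset\Omega_{i+1}$.

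Suppose a composite trajectory enters $\Omega_*$ while using $u_l$. It then stays successively in $\Omega_l\subset\Omega_{l-1}\subset\dots\subset\Omega_1$, so it cannot end in $N$. The composite trajectory from $z_i$ therefore avoids $\Omega_*$. Now (11) proves part 3 with $c=\inf_{x\notin\Omega_*}q(x)>0$.

*Step 4: scaling.* If $\{V_i\}$ is a run for LQR, then so is $\{\lambda^2V_i(x/\lambda)\}$, with the same horizons. This replaces $h$ by $\lambda^2h(x/\lambda)$, whose $C^{1,\alpha}$ norm is $O(\lambda^{1-\alpha})$ as $\lambda\to0$. It multiplies $z_i$ by $\lambda$, and multiplies $c$ and $\sup H[V_0]$ by $\lambda^2$. A sufficiently small $\lambda$ gives all the required bounds. ■

**Corollary 1:** Suppose (15) holds, as it does whenever $(A,B)$ is controllable and $n>2m$. Then, for every $\gamma_0>0$, the conclusions of Theorem 2 hold with $P_0$ arbitrarily close to $P^*$.

*Proof:* For $\lambda>1$,
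$$Ric(\lambda P^*)=-(\lambda-1)(S+\lambda P^*GP^*)<0.$$
Hence $P^*$ lies in the closure of the open set $\{P>0:Ric(P)<0\}$, and Lemma 3 applies. If (15) fails, then $\operatorname{Im}[B\ \ AB]$ is $A$-invariant, so controllability forces $n\le2m$. ■

**Remark 2:** From the same $V_0$, I-PI uses only the linear policy $u_0$. It is then Kleinman's iteration and converges to $P^*$ [5]. Thus no finite horizon, however long, reproduces the guarantee of I-PI for all smooth nonnegative initial functions. The perturbation $h$ depends on $\gamma_0$, and it need not be small relative to $\|x\|^2$. The later policies remain locally stabilizing, but none attracts the whole ball of radius $\varepsilon$.

### D. A Global Stability Criterion

We next give a condition that excludes this failure. It combines a bound of the value by the running cost, as in relaxed DP [14], with a one-sided residual bound. Relative residual bounds are known to certify a single greedy policy (see, e.g., [15]). Here the bound is propagated through the whole iteration.

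**Theorem 3:** Consider (1)–(2). Suppose $V_0\in\mathcal V$ satisfies, for constants $a_0>0$ and $c_0\ge0$,
$$a_0V_0\le q,\qquad H[V_0]\le c_0V_0. \tag{17}$$
If $\kappa:=c_0/a_0<1$, then, for all horizons, the run is well posed and

1. (**stability**) every $u_i$ is admissible;
2. (**boundedness**) $V_i\le V_0/(1-\kappa)$, and $V_i$ converges pointwise.

*Proof:* Lemma 2 gives well-posedness. Define
$$\delta:=a_0-c_0,\qquad \kappa_i:=\kappa e^{-\delta t_i},\qquad a_i:=\frac{\delta}{1-\kappa_i},\qquad c_i:=\kappa_ia_i.$$
These agree with the given constants at $i=0$, and $a_i-c_i=\delta$. We prove by induction that
$$a_iV_i\le q,\qquad H[V_i]\le c_iV_i. \tag{18}$$
By (5) and (18), $\dot V_i\le-\delta V_i$ along $F_i$. Hence (8) yields
$$V_{i+1}\le\Big(1+\frac{c_i}{\delta}(1-e^{-\delta\gamma_i})\Big)V_i=\frac{a_i}{a_{i+1}}V_i,$$
which gives the first inequality at $i+1$. Also $V_i\circ\phi^i_\tau\ge e^{\delta(\gamma_i-\tau)}V_i\circ\phi^i_{\gamma_i}$ for $0\le\tau\le\gamma_i$. Substituting this and $r\ge a_iV_i$ into (7) gives
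$$V_{i+1}\ge\frac{e^{\delta\gamma_i}-\kappa_i}{1-\kappa_i}\,V_i\circ\phi^i_{\gamma_i}.$$
By (9), therefore,
$$H[V_{i+1}]\le c_iV_i\circ\phi^i_{\gamma_i}\le\frac{\delta\kappa_i}{e^{\delta\gamma_i}-\kappa_i}V_{i+1}=c_{i+1}V_{i+1}.$$
This proves (18). Both $a_iV_i$ and $a_i$ are nonincreasing, and $a_i\ge\delta$, so part 2 follows.

Finally, (18) gives $H[V_i]\le\kappa q$, so $\dot V_i\le-(1-\kappa)r$. The cost of $u_i$ is thus at most $V_i/(1-\kappa)$. By (3),
$$\|x_t\|^2\le\|x_s\|^2+C\int_s^\infty r\,d\tau\qquad(t\ge s).$$
Taking $s=0$ proves Lyapunov stability. Finite cost implies $\liminf_{s\to\infty}\|x_s\|=0$, and the same inequality then gives $x_t\to0$. ■

**Remark 3:** Theorem 2 is false for $\alpha=1$. If $h\in\mathcal V$ and $\|h\|_{C^{1,1}}\le\eta$, then $\|\nabla h(x)\|\le\eta\|x\|$ and $h(x)\le\eta\|x\|^2/2$. When $P_0>0$, $Ric(P_0)<0$, and $\eta$ is small, $x'P_0x+h$ therefore satisfies (17) with $c_0=0$.

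## IV. Analytical Examples

In the following examples $V_0$ is quadratic or zero, so the non-quadratic terms come from the problem data.

First let $n=m=1$ and $g=R=1$, and put $w:=q+f^2$. Then $\nabla V_i=2(f-F_i)$ and $H[V_i]=w-F_i^2$. Equation (10) becomes
$$2F_i(x)F_{i+1}(x)=F_i(x)^2+w(x)-H[V_i](\phi^i_{\gamma_i}x). \tag{19}$$
In this setting the failure extends to a half-line.

**Proposition 1:** Consider a well-posed scalar run with $F_0<0$ on $(0,\infty)$. Suppose that $w$ is nondecreasing on $[0,\rho]$ for some $\rho>0$, and that some $y_1>0$ satisfies
$$H[V_0](\phi^0_{\gamma_0}y_1)>\big(|F_0(y_1)|+\sqrt{w(y_1)}\big)^2. \tag{20}$$
Then, for all $i\ge1$, $x\ge y_1$, and $\tau\ge0$,
$$\phi^i_\tau(x)>\rho,\qquad V_i(x)\ge\sigma\rho^2(t_i-t_1).$$

*Proof:* Suppose $F_i<0$ on $(0,\rho]$. For $x$ in this interval, $y=\phi^i_{\gamma_i}x$ lies in $(0,x)$, so $H[V_i](y)\le w(y)\le w(x)$. Then (19) gives $F_{i+1}(x)<0$. Thus every $F_i$ is negative on $(0,\rho]$.

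By (19) and (20), $F_1(y_1)>\sqrt{w(y_1)}$. Suppose inductively that $y_i>0$ and $F_i(y_i)>\sqrt{w(y_i)}$. Then $y_i>\rho$, and $F_i$ has a largest zero in $(\rho,y_i)$. The backward trajectory from $y_i$ stays between that zero and $y_i$, where $F_i>0$. Put $y_{i+1}:=\phi^i_{-\gamma_i}y_i$. Since $H[V_i](y_i)<0$, evaluating (19) at $y_{i+1}$ gives
$$2F_iF_{i+1}>F_i^2+w\ge2F_i\sqrt w.$$
Hence $F_{i+1}(y_{i+1})>\sqrt{w(y_{i+1})}$, which completes the induction.

We have $\rho<y_i\le y_1$, and $[y_i,\infty)$ is forward invariant under $F_i$. This proves the first claim. The composite trajectory from $y_i$, with $j=1$, increases to $y_1$. Scalar flows preserve order, so the composite trajectory from any $x\ge y_1$ stays above $\rho$. Now apply (11). ■

We will use one elementary fact. For $0<\theta<1$, the sequence $\sin^2(l\pi\theta)$ has Cesàro mean $1/2$. Hence
$$\sin^2(l\pi\theta)\ge\tfrac14\quad\text{for infinitely many }l\in\mathbb N. \tag{21}$$

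**Example 1 (the constant in Theorem 3 is optimal):** Fix $\varepsilon,\Gamma>0$, and consider
$$\dot x=u,\qquad r=x^2(1+\varepsilon\sin^2x)+u^2,\qquad V_0=\mu x^2,\quad\mu>0.$$
The policy $u_0=-\mu x$ is admissible. Condition (17) holds with $a_0=1/\mu$ and $c_0=(1+\varepsilon)/\mu$, so $\kappa=1+\varepsilon$. The run is well posed by Lemma 2, and $w$ increases on $[0,\pi/2]$.

Put $\theta=e^{-\mu\gamma_0}$ and take $y_1=l\pi$, with $l$ as in (21). Then (20) follows from
$$e^{-2\mu\gamma_0}(1+\varepsilon/4-\mu^2)>(1+\mu)^2.$$
For small $\mu$, this holds for all $\gamma_0\le\Gamma$. By Proposition 1, no policy after $u_0$ is then admissible. Thus the bound $\kappa<1$ cannot be replaced by $\kappa\le1+\varepsilon$, even if $u_0$ is assumed admissible.

**Example 2 (one problem for all horizons):** Consider
$$\dot x=-x+u,\qquad r=x^2+x^4\sin^2x+u^2,\qquad V_0=0.$$
The policy $u_0=0$ is admissible. Every run is well posed, because $F_i=-\frac12\nabla(V_i+x^2)$ and $V_i+x^2$ has compact sublevel sets. The function $w=2x^2+x^4\sin^2x$ increases on $[0,\pi/2]$.

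For any $\gamma_0>0$, put $\theta=e^{-\gamma_0}$ and take $y_1=l\pi$, with $l$ as in (21). The left side of (20) is at least $\theta^4y_1^4/4$, while the right side is $(1+\sqrt2)^2y_1^2$. Hence (20) holds for large such $l$.

For *every* sequence of finite horizons, therefore, $u_0$ is the only admissible policy generated. If $\sum\gamma_i=\infty$, then $V_i\to\infty$ on a half-line. This includes I-VI with any sampling period. For I-PI, the last term of (19) is absent, leaving Heron's iteration $F_{i+1}=\frac12(F_i+w/F_i)$ for $x\ne0$. It converges to the optimal closed loop $-\operatorname{sgn}(x)\sqrt{w(x)}$.

**Example 3 (nonlinear plant with quadratic cost):** Let $\zeta$ be smooth, positive on $(1,2)$, and zero elsewhere. Consider
$$\dot x=-x+\begin{bmatrix}0\\ \Lambda\zeta(x_1)\end{bmatrix}+u,\qquad r=\|x\|^2+\varepsilon\|u\|^2,\qquad V_0=0,$$
with $x,u\in\mathbb R^2$. The unforced system is a globally exponentially stable cascade, so $u_0=0$ is admissible. We show that, for each $\gamma_0$, there are $\Lambda,\varepsilon>0$ for which no later policy is admissible.

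Put $J(\tau,x_1):=\int_0^\tau e^s\zeta(e^{-s}x_1)\,ds$, $a:=\int_0^{\gamma_0}e^{-2\tau}d\tau$, and $\bar J(x_1):=a^{-1}\int_0^{\gamma_0}e^{-2\tau}J\,d\tau$. Solving the unforced system gives
$$V_1=a\big(x_2+\Lambda\bar J(x_1)\big)^2+v(x_1),\qquad v:=ax_1^2+\Lambda^2\int_0^{\gamma_0}e^{-2\tau}(J-\bar J)^2d\tau.$$
This function is independent of $\varepsilon$. Since $J$ is bounded for $\tau\le\gamma_0$, (9) gives $H[V_1]\le\|\phi^0_{\gamma_0}x\|^2\le c(1+V_1)$ for some $c$. Lemma 2, applied from $V_1$, shows that the run is well posed.

The function $J(\cdot,2)$ is not constant, whereas $J(\cdot,x_1)=0$ on $[0,\gamma_0]$ for $x_1\ge2e^{\gamma_0}$. Fix $\Lambda$ so large that $v(2)>v(2e^{\gamma_0})$. Then $dv/dx_1$ is negative at some $\xi_-\in(2,2e^{\gamma_0})$ and positive at $\xi_+:=3e^{\gamma_0}$. For $0\le s\le1$, let
$$\eta_s:=x_2+s\Lambda\bar J(x_1),\qquad N_s:=\{\xi_-<x_1<\xi_+,\ |\eta_s|<1\}.$$
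The gradient of $a\eta_s^2+v$ does not vanish on $\partial N_s$. At $s=0$ it points out of the rectangle $N_0$, so its degree is one. By (D3), $\deg(\nabla V_1,N_1)=1$.

Finally,
$$F_1=f-\frac{\nabla V_1}{2\varepsilon},\qquad H[V_1]=q+\nabla V_1'f-\frac{\|\nabla V_1\|^2}{4\varepsilon}.$$
For small $\varepsilon$, we thus have $H[V_1]<0$ on $\partial N_1$ and $\deg(F_1,N_1)=\deg(-\nabla V_1,N_1)=1$. Theorem 1 applies, whatever the later horizons.

## V. Concluding Remarks

The residual recursion behind the local matrix theory of [4] also limits the extension of that theory. For non-quadratic value functions it conserves a degree, so a loss of global stability can be permanent even with exact evaluation, an admissible initial policy, and adaptively chosen horizons. This happens for every LQR problem of Section III-C that satisfies (15), and from $V_0=0$ for suitable non-quadratic costs or nonlinear plants. A global stability theorem must therefore assume more than admissibility of the initial policy. Condition (17) with $\kappa<1$ suffices, and its constant cannot be increased.

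We have not determined whether an admissible start can lead to permanent failure on every controllable LQR problem with $n\ge2$. Nor have we identified the limit in Theorem 3 with the optimal value function.
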